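# Minimax Forecasting in a Time-Varying AR(1) Model That Allows for Unit Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well one can forecast one step ahead in an AR(1) model whose coefficient varies smoothly over time, stays away from $-1$, and may reach but not exceed one. The loss is the average squared distance between the forecast and the conditional mean after a burn-in period. If the AR function has Hölder smoothness $\beta\ge1$ on the real line, no forecast has worst-case loss of smaller order than $n^{-\beta/(\beta+1)}$, even with a known mean and Gaussian errors. Stable models have this rate at smoothness $\beta/2$. For $\beta\le2$, the bound is attained by rolling least squares, with the window chosen from a suitable grid by the forecast-error criterion of Andrews and Li (2024) computed after the burn-in. For $\beta>2$, no window attains the bound, but another forecast does. The upper bounds assume a mean of smoothness $\beta/2$, an initial condition of order $n^{1/2}$, and martingale difference errors with conditional variances bounded away from zero and bounded conditional fourth moments (eighth moments if $\beta>2$).

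## 1 Introduction

Rolling regressions are a standard way to forecast a series whose dynamics drift. Andrews and Li (2024), hereafter AL, study a time-varying AR(1) model in which the series can be stationary at some dates and have a unit or near-unit root at others. They choose the window by minimizing squared forecast errors. Under high-level conditions, they show that this choice asymptotically minimizes an "empirical loss" among the candidate windows. They describe the size of that loss only heuristically. This paper determines how small any method can make the loss, and when rolling regression achieves that order.

Our first result is a lower bound. Suppose the AR function has Hölder smoothness $\beta\ge1$. When it is bounded away from $\pm1$ and the mean is zero, the minimax rate is known to be $n^{-2\beta/(2\beta+1)}$. We show that allowing it to reach one slows the rate to $n^{-\beta/(\beta+1)}$, so that half of the smoothness is lost. Up to a factor $\ln^2n$, the bound also holds for AR functions that do not change with $n$.

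Our second result is that rolling least squares (LS) attains this bound for $1\le\beta\le2$. The main step is a bound on its loss that permits any number of passages between stationary and unit root behavior and needs four conditional moments. The forecast-error criterion then attains the rate without knowledge of $\beta$.

Our third result is that $\beta=2$ is the cutoff. For $\beta>2$, even the best window in hindsight loses a power of $n$, while an aggregated forecast attains the bound under eight conditional moments. The table summarizes the rates under the conditions of Section 4.1.

| Smoothness | Stable model (known) | Unit roots allowed | Attained by rolling LS when unit roots are allowed |
|---|---|---|---|
| $\beta=1$ | $n^{-2/3}$ | $n^{-1/2}$ | yes |
| $\beta=2$ | $n^{-4/5}$ | $n^{-2/3}$ | yes |
| $\beta>2$ | $n^{-2\beta/(2\beta+1)}$ | $n^{-\beta/(\beta+1)}$ | no |

Under mild conditions on its constants, the parameter space of AL falls in the first row. Thus, the rate of their forecast cannot be improved on that space. All results concern dates after a burn-in period. We do not treat the initial terms of AL's criterion, which use later observations, or their confidence intervals.

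The closest minimax results are those of Giraud, Roueff, and Sanchez-Perez (2015); see also Moulines, Priouret, and Roueff (2005) and Roueff and Sanchez-Perez (2018). Their rates for autoregressions require roots a fixed distance from the unit circle. With constant coefficients, a unit root leaves the order of the accumulated excess forecast error at $\ln n$; see Wei (1987). The slower rate found here requires time variation and near-unit roots together. References on window selection include Giraitis, Kapetanios, and Price (2013), Inoue, Jin, and Rossi (2017), Richter and Dahlhaus (2019), and Djogbenou (2026). We know of no earlier minimax forecasting rate for a nonparametric AR function that may reach one.

The exponent $\beta/(\beta+1)$ also arises for densities that may vanish; see Birgé (1986) and Ray and Schmidt-Hieber (2018). The additional difficulty here is the endogenous initial condition emphasized by AL. After a unit root spell, the regressor can be of order $n^{1/2}$, so the current AR coefficient does not determine its size.

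Several proof devices are borrowed. The lower bound adapts Assouad (1983), and its fixed-function version follows an idea used by Antos, Györfi, and Kohler (2000). The lower bound on the regressor variation is a block small-ball argument, as in Simchowitz et al. (2018). The aggregated forecast combines a net, as in Yang and Barron (1999), with weights related to those of Cesa-Bianchi, Mansour, and Stoltz (2007) and the quadratic correction of Catoni (2012).

Sections 2 and 3 define the model and the forecasts. Section 4 states the results. The Supplemental Material contains the proofs.

Throughout, $c$ and $C$ are positive constants that can change from line to line. They do not depend on $n$, the date, or the point in the parameter space.

## 2 Model

We observe $Y_0,\dots,Y_n$, where
$$
Y_t=\mu_t+X_t\quad\text{and}\quad X_t=\rho_tX_{t-1}+e_t. \tag{2.1}
$$
Here $\mu_t=\mu(t/n)$ and $\rho_t=\rho(t/n)\in[-1+\varepsilon_1,1]$ are nonrandom, and $\varepsilon_1\in(0,1]$. In AL's notation, $X_t=Y_t^*$ and $e_t=\sigma_tU_t$. Define
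$$
\delta_t:=1-\rho_t\quad\text{and}\quad f_t:=\mu_t+\rho_tX_{t-1}.
$$

A *forecast* is a sequence $\hat f=(\hat f_t)$ in which $\hat f_t$ is a measurable function of $Y_0,\dots,Y_{t-1}$. Fix a burn-in fraction $\gamma\in(0,1)$ and let $\mathcal T_n:=\{t:\gamma n<t\le n\}$. The empirical loss is
$$
L_n(\hat f):=n^{-1}\sum_{t\in\mathcal T_n}(\hat f_t-f_t)^2. \tag{2.2}
$$
It corresponds to the main component $L_{2n}$ in Section 7.6 of AL.

## 3 Rolling Forecasts and the Data-dependent Window

Let $m$ be an integer with $2\le m\le\gamma n-2$. It plays the role of $nh$ in AL. Regress $Y_s$ on a constant and $Y_{s-1}$ over $s=t-m,\dots,t-1$, setting the slope to zero if the regressor is constant. The rolling forecast $\hat f_t(m)$ is the fitted line evaluated at $Y_{t-1}$. We write $L_n(m)$ for its loss.

Let $\mathcal M_n$ be a nonrandom set of $N_n$ such windows. The data-dependent window $\hat m$ minimizes
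$$
FE_n(m):=n^{-1}\sum_{t\in\mathcal T_n}\big(Y_t-\hat f_t(m)\big)^2 \tag{3.1}
$$
over $\mathcal M_n$.

## 4 Asymptotics

### 4.1 Parameter Space

Fix $M\ge3$. Let $(\mathcal G_t)$ be a filtration for which $X_0,e_1,\dots,e_t$ are $\mathcal G_t$-measurable for $t\ge1$. Write $E_t$ for $E(\cdot\mid\mathcal G_t)$.

**Assumption 1 (Errors and Initial Condition).** $EX_0^2\le Mn$, and almost surely $E_{t-1}e_t=0$, $E_{t-1}e_t^2\ge1/M$, and $E_{t-1}e_t^4\le M$ for all $t$.

Write $\beta=k+\alpha$, with $k$ an integer and $\alpha\in(0,1]$. The Hölder ball $\Sigma(\beta,B)$ consists of the functions $g$ on $\mathbb R$ with $\max_{0\le j\le k}\sup|g^{(j)}|\le B$ and $|g^{(k)}(s)-g^{(k)}(s')|\le B|s-s'|^\alpha$.

For $\beta\ge1$ and a constant $B\ge2$, the parameter space $\Theta_n(\beta)$ consists of the models (2.1) for which

(i) $1-\rho\in\Sigma(\beta,B)$ and $-1+\varepsilon_1\le\rho\le1$ on $\mathbb R$;

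(ii) $\mu\in\Sigma(\beta/2,B)$;

(iii) Assumption 1 holds.

For $\beta=2$, this is a model with a bounded second derivative of $\rho$ and a Lipschitz mean. Defining the functions on $\mathbb R$ is no restriction when $\beta=1$. When $\beta>1$, it excludes paths that reach one with a nonzero slope at an end of the sample.

Define
$$
r_n:=n^{-\beta/(\beta+1)}.
$$
All $O_p$ statements are uniform: $V_n=O_p(v_n)$ means $\lim_{x\to\infty}\limsup_n\sup P(|V_n|>xv_n)=0$, with the supremum over the models specified.

### 4.2 Lower Bound on the Empirical Loss

Let $I\subset(\gamma,1)$ be an interval of positive length, and let $B_0>0$. Let $\mathcal R$ be the set of functions $\rho$ with values in $[0,1]$ that equal one outside $I$ and satisfy $1-\rho\in\Sigma(\beta,B_0)$. Let $P_\rho$ denote the model with $\mu\equiv0$, $X_0=0$, and i.i.d. $N(0,1)$ errors. These models lie in $\Theta_n(\beta)$ if $B_0\le B$.

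**Theorem 4.1 (Lower Bound).** *Let $\beta\ge1$. There are a constant $c>0$ and a probability distribution $\Pi$ on $\mathcal R$, neither depending on $n$, with the following properties. For each $n$, take any collection of at most $n$ forecasts, and let $L_n^{\min}$ be the smallest of their losses. Then*

(a) $\sup_{\rho\in\mathcal R}P_\rho(L_n^{\min}\ge cr_n)\to1$, *and*

(b) $P_\rho(L_n^{\min}\ge cr_n/\ln^2n)\to1$ *for $\Pi$-almost every $\rho$.*

The theorem covers a single forecast. It also covers a window selected with the whole sample, such as $\hat m$.

**Remark 4.1.** The construction divides time into blocks of about $m=1/r_n$ dates. In each block, $1-\rho_t$ is a smooth bump with one of two heights, both of order $1/m$. Each block therefore has a new local-to-unity parameter, which cannot be learned from that block. The forecast errs by order $m^{-1}|X_{t-1}|\approx m^{-1/2}$.

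**Remark 4.2.** A single break rules out uniformly vanishing loss. Let $\rho_t=1$ before some $t^*\in\mathcal T_n$, and let $\rho_t$ be either $1$ or $1-\Delta$ from then on, for fixed $\Delta\in(0,1)$. The earlier data have the same law in both Gaussian models, and the two values of $f_{t^*}$ differ by $\Delta X_{t^*-1}$, which is of order $n^{1/2}$. Hence every forecast has $P(L_n\ge c)\ge1/4$ in one of the two models.

### 4.3 Empirical Loss of the Rolling Forecast

The upper bounds use the fact that $X_t$ cannot remain large while $\delta_t$ is appreciable.

**Lemma 4.1 (Total Mean Reversion).** *Under Assumption 1, $E\sum_{t=2}^n\delta_tX_{t-1}^2\le Cn$ and $P(\max_{1\le t\le n}|X_t|>bn^{1/2})\le C/b^2$ for all $b>0$.*

The next theorem shows that the relevant measure of parameter variation is the variation of $\delta_t^{1/2}$.

**Theorem 4.2 (Loss of the Rolling Forecast).** *Fix $A<\infty$. Suppose Assumption 1 holds, $n^{1/2}\le m\le\gamma n-2$, and*
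$$
|\delta_s^{1/2}-\delta_t^{1/2}|+|\mu_s-\mu_t|\le Am^{-1/2}\quad\text{whenever }|s-t|\le m+1. \tag{4.1}
$$
*Then $L_n(m)=O_p(1/m)$.*

Condition (4.1) is verified with a standard variant of the inequality of Glaeser (1963).

**Lemma 4.2 (Square Roots).** *If $1\le\beta\le2$ and $\delta\in\Sigma(\beta,B)$ is nonnegative, then $|\delta(s+h)^{1/2}-\delta(s)^{1/2}|\le C|h|^{\beta/2}$ for all $s$ and $h$.*

### 4.4 Asymptotic Results for $\hat m$

**Theorem 4.3 (Oracle Inequality).** *Under Assumption 1, for every $\epsilon>0$,*
$$
L_n(\hat m)\le(1+\epsilon)\min_{m\in\mathcal M_n}L_n(m)+O_p(N_n^{1/2}/n).
$$

**Remark 4.3.** It follows that $L_n(\hat m)/\min_mL_n(m)\to_p1$, the optimality property of Li (1987), whenever $n\min_mL_n(m)/N_n^{1/2}\to_p\infty$. The sufficient conditions in Assumption 6 of AL have $N_n$ in place of $N_n^{1/2}$. They also require the loss to concentrate around its mean.

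**Assumption 2 (Grid).** $N_n=O(n^{2/3})$ and, for large $n$, $\mathcal M_n$ meets every interval $[x,2x]$ with $n^{1/2}\le x\le n^{2/3}$.

The powers of two in $[2,\gamma n-2]$ form such a grid.

Let $\Lambda_n$ be the parameter space in Section 7.1 of AL. It bounds the Lipschitz constant of $\rho$ by $L_1$, and it imposes further structure on $\rho$ and $\mu$ only on $[\tau-\varepsilon_2,\tau+\varepsilon_2]$.

**Corollary 4.1 (Minimax Optimality of the Rolling Forecast).** *Let $1\le\beta\le2$.*

(a) *If $1/r_n\le m\le2/r_n$, then $L_n(m)=O_p(r_n)$ over $\Theta_n(\beta)$.*

(b) *Under Assumption 2, $L_n(\hat m)=O_p(r_n)$ over $\Theta_n(\beta)$.*

(c) *Suppose $L_1>0$, $\tau+\varepsilon_2<1$, and $\Lambda_n$ contains a Gaussian random walk with $X_0=0$ and constant $\mu$ and error variance. Then Theorem 4.1(a) and parts (a) and (b) hold over $\Lambda_n$ with $r_n=n^{-1/2}$.*

### 4.5 Smoothness Greater than Two

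**Theorem 4.4 (The Cutoff at $\beta=2$).** *Let $\beta>2$.*

(a) *There is a Gaussian model in $\Theta_n(\beta)$, with $\rho$ and $\mu$ not depending on $n$, in which*
$$P\Big(\min_{2\le m\le\gamma n-2}L_n(m)\ge cn^{-2/3}\Big)\to1.$$

(b) *Fix $M'<\infty$. There is a forecast with $L_n(\hat f)=O_p(r_n)$ over the models in $\Theta_n(\beta)$ that satisfy $E_{t-1}e_t^8\le M'$ for all $t$.*

Part (a) is the familiar bias–variance limit for rolling windows, as in Inoue, Jin, and Rossi (2017), made uniform over $m$. Part (b) shows that the rate in Theorem 4.1(a) is also sharp for $\beta>2$. Its forecast uses $(\beta,B,M)$ and an exponentially large dictionary, so it is not intended for practical use.

# Supplemental Material

## A Theory

### A.1 Preliminaries

Write $\|\cdot\|_p$ for the $L^p$ norm and $|\cdot|_2$ for the Euclidean norm. For martingale differences $\zeta_j$ and $p\ge2$, Theorems 2.11 and 2.10 of Hall and Heyde (1980), the latter with Minkowski's inequality, give
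$$
\Big\|\max_k\Big|\sum_{j\le k}\zeta_j\Big|\Big\|_p\le C_p\Big\|\Big(\sum_jE_{j-1}\zeta_j^2\Big)^{1/2}\Big\|_p+C_p\big\|\max_j|\zeta_j|\big\|_p, \tag{A.1}
$$
$$
\Big\|\sum_j\zeta_j\Big\|_p^2\le C_p\sum_j\|\zeta_j\|_p^2. \tag{A.2}
$$
The Paley–Zygmund inequality states that $P(V\ge EV/2)\ge(EV)^2/(4EV^2)$ for $V\ge0$.

For a sequence $(d_t)$, let $d_t^*$ be the supremum of the averages of $|d_s|$ over integer intervals containing $t$. The maximal inequality of Hardy and Littlewood (1930) is
$$
\sum_t(d_t^*)^2\le C\sum_td_t^2. \tag{A.3}
$$

### A.2 Proof of Theorem 4.1

Fix an infinitely differentiable $\phi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and equals one on $[1/4,3/4]$. Take $J$ adjacent cells $(s_j,s_j+w]$ in $I$. On these cells, set
$$
1-\rho(s)=aw^\beta\sum_{j=1}^J(1+\theta_j)\,\phi\big((s-s_j)/w\big), \tag{A.4}
$$
where the $\theta_j$ are independent, uniform on $\{0,1\}$, and independent of the errors.

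Any sum of such bumps on disjoint cells, possibly of different widths, lies in $\Sigma(\beta,Ca)$. We fix $a\le1/16$ small enough that $Ca\le B_0$.

**Lemma A.1.** *Suppose $1\le nw^{\beta+1}\le2$ and $J\ge\ln^2n$. Outside the cells, let $\rho$ be any fixed function with values in $[0,1]$. For large $n$, every forecast satisfies $P(nL_n\ge cJ)\ge1-Ce^{-cJ}$, where $P$ averages $P_\rho$ over $\theta$.*

**Proof.** Put $m=nw$, so that $1/m\le w^\beta\le2/m$. Block $j$ consists of the dates $t$ with $t/n$ in cell $j$. In each block, $\delta_t\le4a/m$, and $\delta_t\ge a/m$ on the middle half. Thus, the product of the $\rho_t$ over any part of a block is at least $1/2$. Over a whole block, it is at most $\lambda:=e^{-a/3}$.

*Starting values.* Let $Z_j:=m^{-1/2}X_{\lfloor ns_j\rfloor}$. Given $\theta$, we have $Z_{j+1}=\lambda_jZ_j+\zeta_j$, where $0\le\lambda_j\le\lambda$ and the $\zeta_j$ are independent centered normal variables with variances at most 2. Young's convolution inequality gives
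$$
\sum_{J/2<j\le J}Z_j^2\le2J\lambda^{J-2}Z_1^2+2(1-\lambda)^{-2}\sum_{j\le J}\zeta_j^2 .
$$
We have $EZ_1^2\le n$ and $J\ge\ln^2n$. By Markov's inequality and a chi-square tail bound, the right side is at most $C_0J$ with probability at least $1-Ce^{-cJ}$. On this event, at least $J/4$ blocks have $Z_j^2\le4C_0$.

*One block.* Let $\mathcal F_{j-1}$ be generated by $\theta_1,\dots,\theta_{j-1}$ and the data before block $j$. It is independent of $\theta_j$. Condition on it, and suppose $Z_j^2\le4C_0$.

For $i=0,1$, let $P_i$ be the law of the block when $\theta_j=i$, and let $f_t^i$ be the corresponding conditional mean. With sums over the block, define
$$
\ell_i:=\sum_t(\hat f_t-f_t^i)^2\quad\text{and}\quad V:=\sum_t(f_t^1-f_t^0)^2=\sum_t\Delta_t^2X_{t-1}^2,
$$
where $\Delta_t:=aw^\beta\phi((t/n-s_j)/w)$. As functions of the data, these satisfy $\ell_0+\ell_1\ge V/2$.

Take expectations under $P_0$. Then $X_{t-1}$ is normal, with second moment at most $Cm$. On the middle half of the block, its variance is at least $cm$. Hence $2c_1\le EV\le C$ for some $c_1>0$. Normality gives $EX_{t-1}^4\le3(EX_{t-1}^2)^2$, so Minkowski's inequality gives $EV^2\le3(EV)^2$. Therefore $P_0(V\ge c_1)\ge1/12$.

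The log likelihood ratio is $\ln(dP_1/dP_0)=-\sum_t\Delta_tX_{t-1}e_t-V/2$. Its absolute value has expectation at most a constant $C_1$. So it is below $-24C_1$ with probability at most $1/24$. It follows that
$$
P_0(\ell_0\ge c_1/4)+P_1(\ell_1\ge c_1/4)\ge\int_{\{V\ge c_1\}}\min(dP_0,dP_1)\ge e^{-24C_1}/24=:2p .
$$

*All blocks.* Let $A_j\in\mathcal F_j$ be the event that $\sum(\hat f_t-f_t)^2\ge c_1/4$ over block $j$. We have shown that $P(A_j\mid\mathcal F_{j-1})\ge p\,1(Z_j^2\le4C_0)$. By the Azuma–Hoeffding inequality,
$$
\sum_j\big(1_{A_j}-P(A_j\mid\mathcal F_{j-1})\big)\ge-pJ/8
$$
with probability at least $1-e^{-cJ}$. So at least $pJ/8$ of the $A_j$ occur with probability at least $1-Ce^{-cJ}$. ∎

**Proof of Theorem 4.1.** For part (a), take $w=n^{-1/(\beta+1)}$, $J=\lfloor|I|/w\rfloor$, and $\rho=1$ outside the cells. Then $J\ge cnr_n$. Lemma A.1 and a union bound give $P(L_n^{\min}<cr_n)\le Cne^{-cJ}\to0$. Some value of $\theta$ does at least as well as the average.

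For part (b), take disjoint intervals $I_k\subset I$ of lengths $|I|/(2k^2)$ for $k\ge1$. On $I_k$, use (A.4) with $w_k=2^{-k/(\beta+1)}$ and $J_k=\lfloor|I_k|/w_k\rfloor$, independently across $k$. Set $\rho=1$ elsewhere, and let $\Pi$ be the law of $\rho$.

If $2^k\le n<2^{k+1}$ and $n$ is large, then $1\le nw_k^{\beta+1}\le2$ and $J_k\ge cnr_n/\ln^2n$. Apply Lemma A.1 on $I_k$, conditionally on $\rho$ outside $I_k$. This gives
$$
\int\sum_{n\ge2}P_\rho\big(L_n^{\min}<cr_n/\ln^2n\big)\,d\Pi(\rho)<\infty .
$$
Hence the summands tend to zero for $\Pi$-almost every $\rho$. ∎

### A.3 Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** For $t\ge2$, we have $EX_t^2=\rho_t^2EX_{t-1}^2+Ee_t^2$ and $1-\rho_t^2\ge\varepsilon_1\delta_t$. Summing gives
$$\varepsilon_1E\sum_{t=2}^n\delta_tX_{t-1}^2\le EX_1^2+Mn\le Cn.$$
The second claim is the maximal inequality for the nonnegative supermartingale $X_t^2+M(n-t)$, $1\le t\le n$. ∎

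**Proof of Lemma 4.2.** For $\beta=1$, use $|x^{1/2}-y^{1/2}|\le|x-y|^{1/2}$. For $\beta>1$, Taylor's theorem and nonnegativity give $|\delta'(s)|u\le\delta(s)+Bu^\beta$ for all $u>0$. So $|\delta'(s)|\le C\delta(s)^{1-1/\beta}$, and
$$
|\delta(s+h)-\delta(s)|\le C\delta(s)^{1-1/\beta}|h|+B|h|^\beta .
$$
If $\delta(s)\le|h|^\beta$, the right side is at most $C|h|^\beta$, which suffices. Otherwise, divide by $\delta(s)^{1/2}$ and use $1/2-1/\beta\le0$. ∎

### A.4 Proof of Theorem 4.2

**Step 1: Reduction to bounded errors.** Fix $b\ge1$ and put $b_m=bm^{1/2}$. Enlarge the filtration by independent Bernoulli variables $\chi_t$ with success probability $p=b_m^{-4}$. Define
$$
F_t:=\{|e_t|>b_m\}\cup\{\chi_t=1\}\quad\text{and}\quad e_t':=e_t1_{F_t^c}+1_{F_t}\frac{E_{t-1}(e_t1_{F_t})}{E_{t-1}1_{F_t}} .
$$
Then $E_{t-1}e_t'=0$. By Jensen's inequality, the conditional absolute moments of order at least one do not increase. Also,
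$$|E_{t-1}(e_t1_{F_t})|=(1-p)\big|E_{t-1}\big(e_t1(|e_t|>b_m)\big)\big|\le Mb_m^{-3}$$
and $E_{t-1}1_{F_t}\ge p$, so $|e_t'|\le Mb_m$. For large $n$,
$$E_{t-1}e_t'^2\ge(1-p)(1/M-M/b_m^2)\ge1/(2M).$$
The two error sequences differ with probability at most $n(M+1)b_m^{-4}\le(M+1)/b^4$.

We therefore work with the process driven by $e_t'$ and drop the primes. Thus $|e_t|\le Cm^{1/2}$. In Steps 2–5, constants may depend on $b$.

**Step 2: Notation for one window.** Fix $t\in\mathcal T_n$ and relabel the dates $t-m-1,\dots,t$ as $0,\dots,m+1$. Probabilities and $L^p$ norms are conditional on the $\sigma$-field at the new date 0. The letter $H$ denotes a nonnegative variable, which can change from line to line, with $\|H\|_p\le C_p$ for every $p<\infty$. Sums and products of such variables have the same property.

Let $x$ be the value of $X$ at date 0, and write $\delta:=\delta_{m+1}$. Define
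$$
\pi_{i,j}:=\rho_{i+1}\cdots\rho_j,\quad\pi_j:=\pi_{0,j},\quad\xi_j:=\sum_{i=1}^j\pi_{i,j}e_i,\quad\nu_j:=\mu_j-\mu_m .
$$
Then $|\nu_j|\le Am^{-1/2}$ and
$$y_j:=Y_j-\mu_m=\nu_j+x\pi_j+\xi_j.$$
The vectors $y,\nu,\pi,\xi$ and their averages $\bar y,\bar\nu,\bar\pi,\bar\xi$ refer to $j=0,\dots,m-1$. Put
$$S:=|y-\bar y|_2^2,\quad a:=y_m-\bar y,\quad D_t:=\hat f_t(m)-f_t.$$
If $S>0$, then
$$
\hat f_t(m)-\mu_m=\sum_{j=1}^mw_jy_j,\quad\text{where }w_j:=\frac1m+\frac{a(y_{j-1}-\bar y)}S. \tag{A.5}
$$
These weights satisfy $\sum_jw_jy_{j-1}=y_m$ and $|w|_2^2=1/m+a^2/S$.

By (A.1), for nonrandom $|v_j|\le C$,
$$
\max_{k\le m}\Big|\sum_{j\le k}v_je_j\Big|\le Hm^{1/2}\quad\text{and}\quad\sum_{j\le m}e_j^2\le Hm. \tag{A.6}
$$
The second bound applies (A.1) to $e_j^2-E_{j-1}e_j^2$.

We have $1-|\rho_i|\ge\varepsilon_1\delta_i/2$. By telescoping, $\sum_{i\le j}|\pi_{i,j}-\pi_{i-1,j}|=\sum_{i\le j}\delta_i|\pi_{i,j}|\le2/\varepsilon_1$. Summation by parts, and then (A.1), give
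$$
\max_{j\le m}|\xi_j|\le Hm^{1/2}\quad\text{and}\quad\Big|\sum_{j\le m}v_j\xi_{j-1}e_j\Big|\le Hm. \tag{A.7}
$$

**Step 3: Lower bound on $S$.** Let $k\le m/2$ be a positive integer with either $k=1$ or $k\max_{1\le j\le m}\delta_j\le1/2$. We claim that
$$
P(S<c_0mk)\le e^{-c_0m/k}. \tag{A.8}
$$
Take $\lfloor m/(2k)\rfloor$ consecutive blocks of $2k$ dates from $0,\dots,m-1$. For the block starting at $i$, put
$$
T:=\sum_{l=k}^{2k-1}y_{i+l}-\sum_{l=0}^{k-1}y_{i+l}=T_0+\sum_{l=1}^{2k-1}v_le_{i+l},
$$
where $T_0$ is known at date $i$ and the $v_l$ are nonrandom. For $l\ge k$,
$$v_l=\sum_{l'=l}^{2k-1}\pi_{i+l,i+l'}\ge(2k-l)/2.$$
So $|v|_2^2\ge k^3/12$. Also, $E_iT^2\ge c(T_0^2+|v|_2^2)$, and (A.2) gives $E_iT^4\le C(T_0^2+|v|_2^2)^2$.

By the Paley–Zygmund inequality, $T^2\ge ck^3$ with conditional probability at least some $p_0>0$. The block contributes at least $T^2/(2k)$ to $S$, by the Cauchy–Schwarz inequality. The number of blocks with $T^2\ge ck^3$ stochastically dominates a binomial variable with success probability $p_0$. The Chernoff bound gives (A.8).

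Define
$$
\bar\delta:=\max(\delta,1/m),\quad\psi:=m\bar\delta,\quad K:=\big(m/(\bar\delta S)\big)^{1/2}1(S\ge c_0m).
$$
By (4.1), $\max_j\delta_j\le C\bar\delta$. The event $K^2>u$ means $c_0m\le S<c_0m\kappa$, where $\kappa:=1/(c_0\bar\delta u)$. It is empty if $\kappa\le1$. Otherwise, $k=\lceil\kappa\rceil\le2\kappa$ is admissible in (A.8) once $u$ is at least a constant $C_2$. Hence
$$
P(K^2>u)\le e^{-c\psi u}\quad\text{for }u\ge C_2. \tag{A.9}
$$
In particular, $K$ is a variable of type $H$. The pathwise bounds in Steps 4 and 5 are asserted on $\{S\ge c_0m\}$.

**Step 4: Stationary windows.** Suppose $m\delta\ge\psi_0$, where $\psi_0\ge\max(1,16A^2)$ is a large constant. By (4.1),
$$
\delta/4\le\delta_j\le9\delta/4\quad\text{and}\quad|\delta_j-\delta|\le C(\delta/m)^{1/2}.
$$
So $|\rho_j|\le1-c\delta$, and $|\pi_m|+|\bar\pi|\le C/\psi$ with $C$ depending only on $\varepsilon_1$. Also, $\pi_j\ge1/2$ for $0\le j\le1/(5\delta)$. For $\psi_0$ large enough, this gives
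$$
|\pi-\bar\pi|_2^2\ge\frac1{20\delta}-\frac C{\psi\delta}\ge\frac1{40\delta}. \tag{A.10}
$$
Sum the identity $\xi_j^2=\rho_j^2\xi_{j-1}^2+2\rho_j\xi_{j-1}e_j+e_j^2$ over $j\le m$. With (A.6) and (A.7), this gives
$$
|\xi|_2^2\le Hm/\delta. \tag{A.11}
$$

Define
$$
z:=\delta^{1/2}|x|,\quad Z_1:=\delta^{1/2}|\xi_m|,\quad Z_2:=(\delta/m)^{1/2}\Big|\sum_{j\le m}\xi_{j-1}e_j\Big| .
$$
By (A.2), $\|\xi_j\|_4^2\le C/\delta$. A second use of (A.2), together with (A.7), gives
$$
\|Z_1\|_4+\|Z_2\|_4\le C\quad\text{and}\quad Z_1Z_2\le H\psi. \tag{A.12}
$$

We have $y_j-(1-\delta)y_{j-1}=e_j+g_j$, where
$$
g_j:=(\delta-\delta_j)(x\pi_{j-1}+\xi_{j-1})+\nu_j-(1-\delta)\nu_{j-1}.
$$
By (A.5), $D_t=\sum_jw_j(e_j+g_j)-\nu_{m+1}$. Let $R:=|a|(m/S)^{1/2}$ and $G:=S^{-1/2}|\sum_j(y_{j-1}-\bar y)e_j|$. Then
$$
m^{1/2}|D_t|\le H+RG+(1+R)|g|_2. \tag{A.13}
$$
We bound $|g|_2$, $R$, and $G$, using $S^{-1/2}=K(\delta/m)^{1/2}$.

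First, (A.11) gives $|g|_2\le H(1+z)$.

Second, the triangle inequality gives $|x|\,|\pi-\bar\pi|_2\le S^{1/2}+|\xi|_2+A$. By (A.10) and (A.11), $|x|S^{-1/2}\le H\delta^{1/2}$. Moreover,
$$|a|\le|\xi_m|+m^{-1/2}(|\xi|_2+A)+C|x|/\psi.$$
Hence $R\le KZ_1+H$. This bound does not grow with the initial condition $x$.

Third,
$$
\sum_j(y_{j-1}-\bar y)e_j=\sum_j\xi_{j-1}e_j-\bar\xi\sum_je_j+x\sum_j(\pi_{j-1}-\bar\pi)e_j+\sum_j(\nu_{j-1}-\bar\nu)e_j .
$$
So (A.6) and (A.11) give $G\le KZ_2+H(1+z)$.

Substitution in (A.13) yields
$$
m^{1/2}|D_t|\le K^2Z_1Z_2+H(1+Z_1+Z_2)(1+z). \tag{A.14}
$$
By (A.9), (A.12), and Hölder's inequality,
$$
\|K^2Z_1Z_2\|_2\le C_2\|Z_1\|_4\|Z_2\|_4+\|K^21(K^2>C_2)\|_4\|Z_1Z_2\|_4\le C+C\psi e^{-c\psi}\le C .
$$
Thus, the conditional expectation of $D_t^21(S\ge c_0m)$ is at most $C(1+z^2)/m$.

In the original dates, $z^2\le4\delta_{t-m}X_{t-m-1}^2$. By Lemma 4.1, the sum of $D_t^21(S\ge c_0m)$ over the stationary windows has unconditional expectation at most $Cn/m$.

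**Step 5: Local-to-unity windows.** Suppose $m\delta<\psi_0$. Then $\delta_j\le C_3/m$ throughout the window, and $1/S\le H/m^2$. Write
$$y_j-y_{j-1}=d_j+e_j,\quad\text{where }d_j:=\mu_j-\mu_{j-1}-\delta_jX_{j-1}.$$
Let $\Omega$ be the event that $|X_s|\le bn^{1/2}$ at all original dates $1\le s\le n$. On $\Omega$, we have $|d_j|\le C$ because $m\ge n^{1/2}$. So $Q:=\sum_{j\le m}(y_j-y_{j-1})^2\le Hm$ on $\Omega$.

Put $a_0:=y_0-\bar y$. Telescoping gives $2\sum_j(y_{j-1}-\bar y)(y_j-y_{j-1})=a^2-a_0^2-Q$. By (A.5),
$$
D_t=\frac{y_m-y_0}m+\frac{a(a^2-a_0^2-Q)}{2S}-d_{m+1}. \tag{A.15}
$$

Let $\Gamma$ be the largest average of $|d_j|$ over an initial or final segment of $\{1,\dots,m\}$. Let $W:=\max_{0\le i<j\le m}|e_{i+1}+\dots+e_j|$, so that $W\le Hm^{1/2}$. We claim that
$$
\max(|a|,|a_0|)^3/S\le32\Gamma+64(W+\Gamma)^3/S. \tag{A.16}
$$

The bound for $a$ is immediate if $|a|\le4(W+\Gamma)$. Otherwise, each $i\in\{1,\dots,m\}$ with $i\Gamma\le|a|/4$ satisfies $|y_{m-i}-y_m|\le i\Gamma+W<|a|/2$. For these $i$, the deviation $y_{m-i}-\bar y$ has the sign of $a$ and absolute value at least $|a|/2$.

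The $m$ deviations sum to zero, so not every $i$ qualifies. Hence $\Gamma>0$, and the number that qualify is $\lfloor|a|/(4\Gamma)\rfloor\ge|a|/(8\Gamma)$. It follows that $S\ge|a|^3/(32\Gamma)$. For $a_0$, use $y_{i-1}$ and $y_0$ in place of $y_{m-i}$ and $y_m$. This proves (A.16).

We have $|a(a^2-a_0^2-Q)|\le3|a|^3+|a_0|^3+Q^{3/2}$. Therefore, on $\Omega$,
$$
|D_t|\le C\Gamma+|d_{m+1}|+Hm^{-1/2}. \tag{A.17}
$$

Return to the original dates. Set $\tilde d_s:=d_s1(\delta_s\le C_3/m)$ for $2\le s\le n$, and zero otherwise. For the window of date $t$, we have $\Gamma\le\tilde d_{t-m}^*+\tilde d_{t-1}^*$, and the term $d_{m+1}$ equals $\tilde d_t$. By (4.1) and Lemma 4.1,
$$
E\sum_s\tilde d_s^{\,2}\le\frac{2A^2n}m+\frac{2C_3}mE\sum_{s=2}^n\delta_sX_{s-1}^2\le\frac{Cn}m .
$$
By (A.3) and (A.17), the sum of $D_t^21_\Omega1(S\ge c_0m)$ over the local-to-unity windows has expectation at most $Cn/m$.

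**Step 6: Conclusion.** By (A.8) with $k=1$, all windows have $S\ge c_0m$ except with probability at most $ne^{-c_0m}$. Steps 1, 4, and 5, Lemma 4.1, and Markov's inequality give, for the original process,
$$
P\big(L_n(m)>u/m\big)\le(M+1)b^{-4}+Cb^{-2}+ne^{-c_0m}+C(b)/u .
$$
Here $C$ does not depend on $b$. Let $n$, then $u$, then $b$ tend to infinity. ∎

### A.5 Proofs of Theorem 4.3 and Corollary 4.1

**Proof of Theorem 4.3.** For a window $m$, let $V_m:=\sum_tD_t^2=nL_n(m)$ and $U_m:=\sum_te_tD_t$, with sums over $\mathcal T_n$. Then $\hat m$ minimizes $V_m-2U_m$.

Fix $\eta\in(0,1/4)$ and $v>0$. Replace $D_t$ by $D_t1(\sum_{s\le t}D_s^2\le v)$, which is $\mathcal G_{t-1}$-measurable. This does not change $U_m$ on $\{V_m\le v\}$. By (A.1) and Assumption 1, the modified sum has fourth moment at most $Cv^2$. Hence
$$
P(|U_m|>\eta v/2,\ V_m\le v)\le C\eta^{-4}v^{-2}.
$$
Sum over $v=2^jx$, $j\ge0$, and over $m\in\mathcal M_n$. With probability at least $1-CN_n\eta^{-4}x^{-2}$, we have $|U_m|\le\eta(V_m+x)$ for all $m$. On this event,
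$$
(1-2\eta)V_{\hat m}\le(1+2\eta)\min_mV_m+4\eta x .
$$
Choose $\eta$ so that $(1+2\eta)/(1-2\eta)\le1+\epsilon$, and take $x$ to be a large multiple of $N_n^{1/2}$. ∎

**Proof of Corollary 4.1.** In part (a), $m\ge n^{1/2}$ and $((m+1)/n)^{\beta/2}\le Cm^{-1/2}$. Lemma 4.2 and the smoothness of $\mu$ give (4.1), so Theorem 4.2 applies.

For part (b), the grid contains a window covered by part (a). Also, $N_n^{1/2}/n=O(n^{-2/3})=O(r_n)$. Apply Theorem 4.3.

For part (c), extend the functions in $\Lambda_n$ by constants outside $[0,1]$. Then $\Lambda_n\subset\Theta_n(1)$ for suitable $B$, $M$, and $\varepsilon_1$, which gives the upper bounds. For the lower bound, take $I\subset(\max(\gamma,\tau+\varepsilon_2),1)$ and $B_0$ small. Replace the AR function of the given random walk by any of the infinitely differentiable functions used in the proof of Theorem 4.1(a). Nothing changes near $\tau$, so the model remains in $\Lambda_n$. Subtracting the known mean and rescaling reduces it to $P_\rho$. ∎

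### A.6 Proof of Theorem 4.4(a)

Take $\rho\equiv0$, $X_0=0$, and i.i.d. $N(0,1)$ errors. Let $\mu$ be smooth and compactly supported, with $\mu(s)=bs$ on $[0,1]$ for a small $b\in(0,1)$.

Fix $t$ and $m$, and let $\bar Y$ be the average of $Y_{t-m-1},\dots,Y_{t-2}$. Given the data through $t-2$, (A.5) shows that $D_t=q_t(e_{t-1})$ for a polynomial $q_t$ of degree at most two. At $v_t:=\bar Y-\mu_{t-1}$, the slope term of the forecast vanishes, and
$$
q_t(v_t)=m^{-1}(Y_{t-m}+\dots+Y_{t-2}+\bar Y)-\mu_t .
$$
This variable is normal, with mean at most $-bm/(2n)$ and variance in $[1/m,2/m]$. The variable $v_t$ is normal, with absolute mean at most one and variance $1/m$. So, for suitable constants $c$ and $R\ge2$, the event
$$
A_t:=\{|v_t|\le R,\ |q_t(v_t)|\ge c(m^{-1/2}+m/n)\}
$$
has probability at least $.9$.

With probability tending to one, $A_t$ holds for at least 80% of the dates in $\mathcal T_n$, simultaneously for all $m$. For $m\le n^{3/4}$, the events within each residue class modulo $m+1$ are independent, and each class has at least $cn^{1/4}$ dates. Hoeffding's inequality and a union bound apply. For $m>n^{3/4}$ and $c$ small, normal tail bounds give $P(A_t^c)\le C\exp(-c'n^{1/4})$, and a union bound applies directly.

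Next, there is $c''>0$ such that
$$P\Big(|q(Z)|\ge c''\max_{|v|\le R}|q(v)|\Big)\ge.9$$
for $Z\sim N(0,1)$ and every polynomial $q$ of degree at most two. This holds because the normalized polynomials form a compact set and each has finitely many zeros. By the Azuma–Hoeffding inequality and a union bound, with probability tending to one, $|D_t|\ge c''\max_{|v|\le R}|q_t(v)|$ for at least 80% of the dates, simultaneously for all $m$.

Hence, for every $m$, at least 60% of the dates have $|D_t|\ge c(m^{-1/2}+m/n)\ge cn^{-1/3}$. ∎

### A.7 Proof of Theorem 4.4(b)

Let $p_t:=\hat f_t(m)$ with $m=\lceil n^{2/3}\rceil$. We use it as a pilot forecast.

**Lemma A.2.** *Under the conditions of Theorem 4.4(b), $\max_{t\in\mathcal T_n}|p_t-f_t|\to_p0$ uniformly.*

**Proof.** Since $\Theta_n(\beta)\subset\Theta_n(2)$, condition (4.1) holds. We use the reduction and notation of Section A.4. The reduction preserves the bound on the eighth moments. For every $\epsilon>0$, the maximum over the windows of any variable of type $H$ is $O_p(n^\epsilon)$.

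In the local-to-unity windows, $|d_j|\le Am^{-1/2}+Cn^{1/2}/m\to0$ on $\Omega$. So (A.17) gives the claim for these windows.

In the stationary windows, (A.2) gives $\|Z_1\|_8+\|Z_2\|_8\le C$. Thus the maxima of $Z_1$ and $Z_2$ are $O_p(n^{1/8})$.

To bound $z$, apply (4.1) twice and use $\psi_0\ge16A^2$. This gives $\delta_s\ge\delta_t/4$ for $t-2m-1\le s\le t$. Recursive substitution over the $m$ dates before the window gives
$$
z\le\delta_t^{1/2}e^{-cm\delta_t}|X_{t-2m-1}|+Z_3,\quad\text{where }\|Z_3\|_8\le C .
$$
Because $\delta_t^{1/2}e^{-cm\delta_t}\le Cm^{-1/2}$, the maximum of $z$ is $O_p(n^{1/6})$. By (A.14), the maximum of $|D_t|$ over the stationary windows is $O_p(n^{\epsilon+1/8+1/6-1/3})$. This tends to zero for $\epsilon<1/24$. Conclude as in Step 6. ∎

**Proof of Theorem 4.4(b).** *Dictionary.* By Kolmogorov and Tikhomirov (1959), the restriction of $\Sigma(s,B)$ to $[0,1]$ has a sup-norm $\epsilon$-net with log cardinality at most $C\epsilon^{-1/s}$. Take an $r_n$-net for $1-\rho$ and an $r_n^{1/2}$-net for $\mu$. The number $N$ of pairs satisfies $\ln N\le Cr_n^{-1/\beta}=Cnr_n$.

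To the $i$th pair $(\delta',\mu')$, attach the forecast
$$
f_{i,t}:=\mu_t'+(1-\underline\delta_t)(Y_{t-1}-\mu_{t-1}'),\quad\text{where }\underline\delta_t:=\max(\delta_t'-r_n,0).
$$
Let $i^*$ index a pair that approximates the true functions. For this pair, $0\le\delta_t-\underline\delta_t\le\min(2r_n,\delta_t)$. So $(\delta_t-\underline\delta_t)^2\le2r_n\delta_t$, and Lemma 4.1 gives
$$
E\sum_{t\in\mathcal T_n}(f_{i^*,t}-f_t)^2\le4r_nE\sum_{t=2}^n\delta_tX_{t-1}^2+8nr_n\le Cnr_n. \tag{A.18}
$$

*Aggregation.* Let $g_{i,t}$ be the projection of $f_{i,t}$ onto $[p_t-1,p_t+1]$. Put $\kappa:=M+4$ and $\lambda:=1/(6\kappa)$. Start with weights $W_i=1/N$. At each $t\in\mathcal T_n$, issue the forecast
$$\hat f_t:=\sum_iW_ig_{i,t}\Big/\sum_iW_i.$$
After observing $Y_t$, multiply $W_i$ by
$$
F_i:=1+\lambda u_iz+\lambda^2u_i^2(z^2-\kappa),\quad\text{where }u_i:=g_{i,t}-\hat f_t\text{ and }z:=Y_t-\hat f_t .
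$$
Write $F_i=1+x+x^2-y$, with $x=\lambda u_iz$ and $y=\kappa\lambda^2u_i^2\le1/4$. For all real $x$, we have $1+x+x^2\ge3/4$ and $\ln(1+x+x^2)\ge x-x^2$. Hence
$$
F_i\ge1/2\quad\text{and}\quad\ln F_i\ge x-x^2-2y. \tag{A.19}
$$

Let $T^*$ be the first $t\in\mathcal T_n$ with $|p_t-f_t|>1$, or $n+1$ if there is none. The event $\{t<T^*\}$ lies in $\mathcal G_{t-1}$. On it, $\Delta_t:=f_t-\hat f_t$ satisfies $|\Delta_t|\le2$, $E_{t-1}z=\Delta_t$, and $E_{t-1}z^2\le\kappa$.

Since $\sum_iW_iu_i=0$, the total weight, updated only at dates $t<T^*$, is a positive supermartingale starting at one. By Jensen's inequality, the final value of $\ln W_{i^*}$ in this stopped scheme has expectation at most zero.

For $t<T^*$, (A.19) gives
$$
E_{t-1}\ln F_{i^*}\ge\lambda u_{i^*}\Delta_t-3\kappa\lambda^2u_{i^*}^2=\frac\lambda2\big(\Delta_t^2-(g_{i^*,t}-f_t)^2\big).
$$
Also, $|g_{i^*,t}-f_t|\le|f_{i^*,t}-f_t|$, because $f_t\in[p_t-1,p_t+1]$. Summing over $t$ and using (A.18), we obtain
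$$
E\sum_{t\in\mathcal T_n,\ t<T^*}\Delta_t^2\le12\kappa\ln N+Cnr_n\le Cnr_n .
$$
By Lemma A.2, $P(T^*\le n)\to0$ uniformly. Markov's inequality completes the proof. ∎
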